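# Can Mutation Hurt? The Worst Case of Sequential Monte Carlo under Power Tempering and Data Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutation phase of a sequential Monte Carlo sampler may use any Markov kernel that preserves the current distribution. This paper finds the worst case over all such kernels, for a fixed finite sequence of positive densities and multinomial resampling in every cycle. With power tempering, omitting mutation maximizes every positive integer moment of the marginal likelihood estimate, for every number of particles. This gives a sharp variance bound that assumes neither mixing nor reversibility. When the weights have continuous distributions and the variance without mutation is finite, only sequences with monotone likelihood ratios share this property. For posterior moments, the finiteness of one integral is necessary and sufficient for asymptotic normality under all kernels, and convergence is then uniform in the kernels. The weak sufficient conditions of Geweke and Durham (2017) do not ensure that this integral is finite. Two examples satisfy those conditions and lose asymptotic normality under the Gaussian Metropolis random walk.

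## 1 Introduction

A sequential Monte Carlo (SMC) sampler carries particles from a prior distribution to a posterior distribution through cycles of correction, selection and mutation (Chopin 2002; Del Moral et al. 2006). The intermediate distributions usually come either from adding observations, which is data tempering, or from raising the likelihood to increasing powers, which is power tempering.

In their account of the sequentially adaptive Bayesian learning algorithm (SABL), Geweke and Durham (2017) state conditions for asymptotic normality that do not mention the mutation kernels. Their weak conditions are the importance sampling conditions of Geweke (1989), applied to pairs of intermediate distributions. SABL needs conditions of this kind, because its kernels are constructed during a first pass and are unknown when the model is checked. The importance sampling conditions, however, describe a sampler that does not mutate. To rely on them is to suppose that mutation cannot do much harm. This paper asks whether that is true, and how harmful an invariant kernel can be.

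Existing theory approaches the kernels in other ways. The central limit theorems of Del Moral (2004) take the weights to be bounded. Those of Chopin (2004) and Douc and Moulines (2008) allow unbounded weights, through classes of functions defined recursively from the kernels. Cérou et al. (2011) express the variance of the marginal likelihood estimate in terms of the kernels and bound it under stability conditions. The finite sample bounds of Marion et al. (2025) and Le Fay et al. (2026) depend on mixing times or spectral gaps, and Dai et al. (2022) evaluate the variance under perfect mixing. None of these results identifies the worst case.

Here the sequence of distributions is fixed, their densities are positive, and resampling is multinomial in every cycle. In this setting the worst case is always a one-dimensional problem without mutation, called the *sorted model*. There are three main consequences.

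First, with power tempering no choice of kernels raises the variance, or any higher integer moment, of the marginal likelihood estimate above its value without mutation. This holds for any number of particles. With one particle the comparison extends to every convex function, so annealed importance sampling along a power tempering path is never worse than ordinary importance sampling in the convex order. Conversely, suppose the weights have continuous distributions and are not all nondecreasing functions of one statistic, as is typical of data tempering. Then some kernels strictly increase the variance whenever it is finite without mutation.

Second, the approximation of a posterior moment is asymptotically normal for all kernels if and only if one integral in the sorted model is finite. The condition remains necessary if attention is confined to reversible kernels that are arbitrarily close to independent sampling. When it holds, convergence is uniform over all kernels.

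Third, the asymptotic normality asserted in Proposition 2 of Geweke and Durham (2017) does not follow from their weak conditions. It does follow from their strong conditions, and from the weak conditions when power tempering is used and the function of interest is bounded.

The tools have a long history. The inequalities are of the type developed by Hardy et al. (1934) and Fan and Lorentz (1954). The sorted model is closely related to the composition of trade-off functions by which Dong et al. (2022) obtain sharp bounds for group privacy. Expanding moments over coalescences of particles is due to Del Moral et al. (2009) and Cérou et al. (2011), and Andrieu and Vihola (2016) showed the value of the convex order for comparing likelihood estimates. The observation that drives this paper is that one ordering is preserved by reweighting, mutation and coalescence alike.

Section 2 describes the algorithm and the sorted model. Section 3 treats the marginal likelihood and Section 4 treats posterior moments. Section 5 gives examples and Section 6 concludes. Proofs are collected in Section 7.

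## 2 The algorithm and the sorted model

### 2.1 Overview

A *path* is a sequence of distributions $\Pi_0,\ldots,\Pi_L=\Pi$ with positive Lebesgue densities on a Borel set $\Theta\subseteq\mathbb R^m$. Write $\mu(f)=\int f\,d\mu$ and

$$w_\ell=\frac{d\Pi_\ell}{d\Pi_{\ell-1}},\qquad W_\ell=\frac{d\Pi}{d\Pi_\ell}=w_{\ell+1}\cdots w_L,\qquad w=W_0 .$$

Thus $w$ is the normalized likelihood, and $\chi^2(\Pi\mid\Pi_\ell)=\Pi_\ell(W_\ell^2)-1$ is the chi-square divergence. With *power tempering*, $d\Pi_\ell\propto w^{r_\ell}d\Pi_0$ for powers $0=r_0<\cdots<r_L=1$. With *data tempering*, $w_\ell$ is proportional to the conditional likelihood of the $\ell$th batch of observations.

A *mutation scheme* $R=(R_1,\ldots,R_L)$ is any sequence of Markov kernels with $\Pi_\ell R_\ell=\Pi_\ell$. The scheme $I$ consists of identity kernels and represents no mutation.

**Algorithm 1** *(Non-adaptive SMC.)* Draw $\theta^{(0)}_1,\ldots,\theta^{(0)}_N$ independently from $\Pi_0$. For $\ell=1,\ldots,L$:

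- *Correction.* Give $\theta_i^{(\ell-1)}$ the weight $w_\ell(\theta_i^{(\ell-1)})$.
- *Selection.* Draw $N$ of these particles independently, with probabilities proportional to the weights.
- *Mutation.* Move the selected particles independently by $R_\ell$ to obtain $\theta^{(\ell)}_1,\ldots,\theta^{(\ell)}_N$.

This is Algorithm 1 of Geweke and Durham (2017). Let $\eta_\ell$ be the empirical distribution of the particles $\theta_i^{(\ell)}$. The outputs are

$$\widehat Z=\prod_{\ell=1}^L\eta_{\ell-1}(w_\ell),\qquad \overline g_N=\eta_L(g).$$

The first is the usual estimate of the marginal likelihood divided by its true value, and it has mean 1. The second approximates the posterior moment $\overline g=\Pi(g)$.

### 2.2 The sorted model

Define distributions $P_L,P_{L-1},\ldots,P_0$ on $(0,1)$, starting with the uniform distribution $P_L$. Given $P_\ell$, let $F_\ell$ be its distribution function and let $q_\ell$ be the quantile function of $w_\ell$ under $\Pi_\ell$. Set

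$$\omega_\ell=q_\ell\circ F_\ell,\qquad dP_{\ell-1}=dP_\ell/\omega_\ell. \tag{1}$$

The function $\omega_\ell$ is positive and nondecreasing, and its law under $P_\ell$ is the law of $w_\ell$ under $\Pi_\ell$. Since $\Pi_\ell(1/w_\ell)=1$, the measure $P_{\ell-1}$ is a probability distribution with a positive density.

The path $P_0,\ldots,P_L$ is the *sorted model*. Each of its steps has the same weight distribution as the corresponding original step, but all its weights are large in the same place. Write

$$\Omega_\ell=\frac{dP_L}{dP_\ell}=\omega_{\ell+1}\cdots\omega_L,\qquad \Omega_L=1 .$$

Let $Z^\uparrow$ denote the output $\widehat Z$ of Algorithm 1 applied to the sorted model, with $N$ particles and no mutation.

## 3 Approximation of the marginal likelihood

### 3.1 The worst case

Expectations in the following result may be infinite.

**Proposition 1** *(Worst case for the marginal likelihood.) Fix any path.*

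*(a) For every $N$, every scheme $R$ and every positive integer $n$, $\mathrm E_R\widehat Z^n\le \mathrm E(Z^\uparrow)^n$.*

*(b) If $N=1$ then $\mathrm E_R\psi(\widehat Z)\le\mathrm E\psi(Z^\uparrow)$ for every scheme $R$ and every convex function $\psi$ on $(0,\infty)$.*

*(c) There is a scheme under which $\widehat Z$ has the law of $Z^\uparrow$ for every $N$. Moreover*

$$\max_R\ \mathrm{var}_R(\widehat Z)=\frac1N\sum_{\ell=0}^{L-1}\Big(1-\frac1N\Big)^{\ell}\Big[\int_0^1\Omega_\ell(u)\,du-1\Big], \tag{2}$$

*where for $N=1$ only the term $\ell=0$ is present.*

**Proof.** See Section 7. ■

The worst case therefore depends on the path only through the $L$ separate distributions of the weights.

### 3.2 Power tempering and data tempering

Call a path *monotone* if there is a real statistic $h$ such that every $w_\ell$ is almost everywhere a nondecreasing function of $h$. Power tempering is monotone, with $h=w$.

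**Proposition 2** *(When mutation cannot hurt.)*

*(a) If the path is monotone, then $Z^\uparrow$ has the law of $\widehat Z$ under the scheme $I$. Hence $\mathrm E_R\widehat Z^n\le\mathrm E_I\widehat Z^n$ for all $N$, $R$ and positive integers $n$, and*

$$\mathrm{var}_R(\widehat Z)\le\mathrm{var}_I(\widehat Z)=\frac1N\sum_{\ell=0}^{L-1}\Big(1-\frac1N\Big)^{\ell}\chi^2(\Pi\mid\Pi_\ell). \tag{3}$$

*(b) Suppose that the path is not monotone and that each $w_\ell$ has a continuous distribution under $\Pi_\ell$. Then there is a scheme $R$ with $\mathrm{var}_R(\widehat Z)>\mathrm{var}_I(\widehat Z)$ for every $N$ at which the latter is finite.*

**Proof.** See Section 7. ■

The kernels in (3) may be non-reversible, periodic or reducible, and the likelihood may be unbounded or multimodal.

With $N=1$, $\widehat Z$ is the weight of one run of annealed importance sampling (Neal 2001). Without mutation it is $w(\theta)$ with $\theta\sim\Pi_0$, the ordinary importance weight. The convex order is preserved by sums of independent variables. Propositions 1(b) and 2(a) therefore show that, under power tempering, the average of independent annealed weights has no greater expected convex loss than the average of as many ordinary weights. Taking $\psi=-\log$, annealing never increases the downward bias of the log marginal likelihood estimate. For two interacting particles the convex order can fail, as Section 5.3 shows.

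Data tempering is rarely monotone, because the likelihoods of all the batches would have to rank parameter values in the same order. In the normal location model on $\mathbb R$, for example, part (b) applies as soon as two batches have different sample means.

## 4 Approximation of posterior moments

Throughout this section $g$ is integrable under $\Pi$ and is not almost surely constant. Define

$$Q_\ell f=w_\ell\cdot R_\ell f,\qquad f_L=g-\overline g,\qquad f_{\ell-1}=Q_\ell f_\ell,\qquad V(R)=\sum_{\ell=0}^L\Pi_\ell(f_\ell^2). \tag{4}$$

When finite, $V(R)$ is the familiar asymptotic variance of $\overline g_N$ (Chopin 2004). Let $g^\uparrow$ be the quantile function of $|g-\overline g|$ under $\Pi$.

### 4.1 Formal conditions

In the present notation the weak conditions of Geweke and Durham (2017) are the following.

**Condition 1** *(Pairwise importance sampling conditions.)*

*(a) $\Pi_\ell[(d\Pi_j/d\Pi_\ell)^2]<\infty$ for $0\le\ell<j\le L$;*

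*(b) $\Pi_\ell(W_\ell^2g^2)<\infty$ for $0\le \ell\le L$.*

These imply $V(I)<\infty$. To cover every scheme, the importance sampling condition must instead be imposed on the sorted model.

**Condition 2** *(Sorted importance sampling condition.)*

$$\int_0^1\Omega_0(u)\,g^\uparrow(u)^2\,du<\infty .$$

**Proposition 3** *(Asymptotic normality under all schemes.) Fix any path.*

*(a) The worst asymptotic variance is*

$$\sup_RV(R)=\sum_{\ell=0}^L\int_0^1\Omega_\ell(u)\,g^\uparrow(u)^2\,du ,$$

*and it is finite if and only if Condition 2 holds.*

*(b) If Condition 2 holds then, with $\Phi$ the standard normal distribution function,*

$$\lim_{N\to\infty}\ \sup_R\ \sup_x\Big|\Pr{}_R\big[N^{1/2}(\overline g_N-\overline g)\le xV(R)^{1/2}\big]-\Phi(x)\Big|=0. \tag{5}$$

*(c) If Condition 2 fails then, for every $\varepsilon\in(0,1)$, there is a scheme of reversible kernels with $R_\ell(\theta,\cdot)\ge(1-\varepsilon)\Pi_\ell$ for all $\theta$ and $\ell$, under which $N^{1/2}|\overline g_N-\overline g|\to\infty$ in probability.*

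**Proof.** See Section 7. ■

### 4.2 Discussion

Part (c) shows that no weaker condition on the path and $g$ can guarantee asymptotic normality. This remains so even if every kernel is known to be reversible with spectral gap at least $0.99$.

If the weights are bounded then so is $\Omega_0$, and Condition 2 says only that $g$ has finite posterior variance. This covers the strong conditions of Geweke and Durham (2017). More generally, Condition 2 holds if $w_\ell\in L^{p_\ell}(\Pi_{\ell-1})$ and $g\in L^q(\Pi)$, with exponents in $(1,\infty]$ satisfying

$$\Big(1-\frac1q\Big)\prod_{\ell=1}^L\Big(1-\frac1{p_\ell}\Big)\ge\frac12 . \tag{6}$$

Indeed, by Hölder's inequality multiplication by $\omega_\ell$ maps $L^{a}(P_\ell)$ into $L^{b}(P_{\ell-1})$ when $1-1/b=(1-1/a)(1-1/p_\ell)$, so (6) gives $\Omega_0g^\uparrow\in L^2(P_0)$. The same calculation underlies the weak triangle inequality for Rényi divergences (Mironov 2017).

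With power tempering the number of cycles plays no role. Let $w^\uparrow$ be the quantile function of $w$ under $\Pi$. By Proposition 4 below, Condition 2 becomes

$$\int_0^1w^\uparrow(u)\,g^\uparrow(u)^2\,du<\infty . \tag{7}$$

The asymptotic variance of importance sampling from the prior is $\Pi[w(g-\overline g)^2]$. The integral in (7) is the same one with both factors arranged in increasing order. For bounded $g$, (7) reduces to $\Pi_0(w^2)<\infty$, which is part of Condition 1.

### 4.3 The two-pass algorithm

In the two-pass procedure of Durham and Geweke (2014), a first pass chooses the powers and kernels and a second pass holds them fixed. If both passes use $N$ particles then the design changes with $N$, and a limit theorem for one fixed design is not enough. Uniformity removes this difficulty without requiring the design to converge.

**Proposition 4** *(Power tempering with an arbitrary design.) Fix $\Pi_0$, $\Pi$ and $g$, and use power tempering.*

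*(a) For every sequence of powers, Condition 2 is equivalent to (7). Given (7), the convergence in (5) is also uniform over sequences of powers with at most a fixed number of cycles.*

*(b) Assume (7). For each $N$ let a first pass supply random powers and invariant kernels, with a number of cycles that is bounded in probability. Given this design, make $J\ge2$ independent runs of Algorithm 1, with $J$ fixed. If $\widehat g$ and $s^2$ are the sample mean and sample variance of the $J$ values of $\overline g_N$, then $J^{1/2}(\widehat g-\overline g)/s$ converges in distribution to Student-$t$ with $J-1$ degrees of freedom.*

**Proof.** See Section 7. ■

## 5 Examples

### 5.1 Beta distributions and the Metropolis random walk

The kernels in Proposition 3(c) are designed to do harm. The default kernel of SABL can do harm as well.

**Proposition 5** *(Condition 1 is not sufficient.) Let $\Theta=(0,1)$, $\Pi_0=\mathrm{Beta}(9,5)$ and $\Pi_1=\mathrm{Beta}(5,5)$. Let each $R_\ell$ consist of any fixed positive number of Gaussian random walk Metropolis steps with any fixed positive proposal variance. Consider two cases:*

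*(a) $L=1$ and $g(\theta)=(1-\theta)^{-2}$;*

*(b) $L=2$, $\Pi_2=\mathrm{Beta}(5,3)$, and $g$ is the indicator of $(1-a,1)$, where $a>0$ is sufficiently small given $R_2$.*

*In both cases Condition 1 holds and $\overline g_N$ is asymptotically normal without mutation. With mutation, $N^{1/2}|\overline g_N-\overline g|\to\infty$ in probability.*

**Proof.** See Section 7. ■

Here $w_1\propto\theta^{-4}$ is the likelihood of four zeros observed from $N(0,\theta^2)$, and $w_2\propto(1-\theta)^{-2}$ is the likelihood of two zeros from $N(0,(1-\theta)^2)$. Condition 1 holds because the two singularities lie at opposite ends of the interval. It fails to account for particles that are replicated near 0 and then moved close to 1.

Case (a) is power tempering with a single cycle. Case (b) is data tempering with a bounded function of interest. Neither conflicts with Douc and Moulines (2008), whose hypotheses involve the kernels.

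### 5.2 Gaussian distributions with moving means

Let $\Pi_\ell$ be normal with mean $\mu_\ell\in\mathbb R^m$ and identity variance matrix, and put $s_\ell=\sum_{k\le\ell}|\mu_k-\mu_{k-1}|$. The univariate path $N(s_\ell,1)$ has the same weight distributions and is monotone. Hence

$$\Pi_\ell(W_\ell^2)=\exp\big(|\mu_L-\mu_\ell|^2\big),\qquad \int_0^1\Omega_\ell\,du=\exp\big[(s_L-s_\ell)^2\big].$$

Without mutation the variance is governed by straight-line distances to $\mu_L$. In the worst case it is governed by distances along the polygon through the means. For $L$ orthogonal steps of length $d$ and $N=1$, mutation can raise $\mathrm E\widehat Z^2$ from $\exp(Ld^2)$ to $\exp(L^2d^2)$.

### 5.3 Two interacting particles

Proposition 1(b) does not extend to $N=2$. Let the likelihood equal 1, 4 and 16 on sets $A$, $B$ and $C$ of equal prior probability, and use the powers $0,1/2,1$. In both cycles the unnormalized weights are 1, 2 and 4. Let $Y$ be the product of the two sums of these weights, so that $Y$ is a constant multiple of $\widehat Z$.

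Let $R_1$ fix the points of $C$ and redraw any other point from $\Pi_1$ conditioned on $A\cup B$. A redrawn particle has expected weight $5/3$.

Under either $R$ or $I$, $Y\ge25$ if a particle in $C$ is selected in the first cycle, and $Y\le24$ otherwise. Mutation therefore affects $(Y-24)_+$ only when exactly one initial particle is in $C$ and each initial particle is selected once. If the other particle has weight $x\in\{1,2\}$, this event has probability $(2/9)\cdot8x/(x+4)^2$, and on it mutation changes the mean of $Y$ by $(x+4)(5/3-x)$. Thus

$$\mathrm E_R(Y-24)_+-\mathrm E_I(Y-24)_+=\frac{16}{9}\sum_{x=1}^2\frac{x}{x+4}\Big(\frac53-x\Big)=\frac{16}{405}>0 .$$

Mutation increases the expectation of this convex function, although it increases no integer moment.

## 6 Conclusions

The most damaging thing that mutation can do is to send the particles favored in one cycle to the places favored in the next. Under power tempering those particles are already in those places. This is why omitting mutation is the worst case for the moments of the marginal likelihood estimate, and it adds to the advantages of power tempering described by Geweke and Durham (2017). Under data tempering, or when an unbounded function of interest is large away from the peak of the likelihood, the alignment created by mutation must be allowed for. Condition 2 does so exactly.

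The results concern multinomial resampling and designs that are fixed or taken from an independent pass. They do not cover residual resampling, which is the default in the SABL software, or adaptation within a single pass.

## 7 Proofs of propositions

Put $Z_0=1$, $Z_\ell=\prod_{k\le\ell}\eta_{k-1}(w_k)$ and $\gamma_\ell=Z_\ell\eta_\ell$, so that $\widehat Z=\gamma_L(1)$. Given the earlier cycles, the particles $\theta_i^{(\ell)}$ are independent with a common law $\nu_\ell$, where $\nu_0=\Pi_0$. For $\ell\ge1$,

$$\nu_\ell(f)=\frac{\eta_{\ell-1}(Q_\ell f)}{\eta_{\ell-1}(w_\ell)},\qquad Z_\ell\nu_\ell(f)=\gamma_{\ell-1}(Q_\ell f),\qquad \Pi_{\ell-1}(Q_\ell f)=\Pi_\ell(f). \tag{8}$$

It follows that $\mathrm E\gamma_\ell(f)=\Pi_\ell(f)$. In particular the particles avoid any given null set, and relations between functions need hold only almost everywhere.

### 7.1 An ordering

For a random variable $Y$ with values in $[0,\infty]$ and a nondecreasing function $\varphi:(0,1)\to[0,\infty)$, write $Y\prec_\ell\varphi$ if

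$$\mathrm E(Y-t)_+\le P_\ell[(\varphi-t)_+]\quad\text{for all }t\ge0 .$$

This is the increasing convex order. When $Y$ is a function on $\Theta$, the expectation is taken under $\Pi_\ell$. Parts (a) and (b) of the following lemma are classical and are proved for completeness.

**Lemma 1**

*(a) $Y\prec_\ell\varphi$ if and only if $\mathrm E(Y1_A)\le\int_u^1\varphi\,dP_\ell$ for every event $A$ and every $u\in[0,1]$ with $\Pr(A)=P_\ell((u,1))$.*

*(b) If $Y\prec_\ell\varphi$ and $Y'\prec_\ell\varphi'$, then $YY'\prec_\ell\varphi\varphi'$ under any joint law.*

*(c) If $Y\prec_\ell\varphi$ and $X$ has the law of $\omega_\ell$ under $P_\ell$, then under any joint law*

$$\mathrm E(Y-t/X)_+\le P_{\ell-1}[(\omega_\ell\varphi-t)_+]\quad\text{for all }t\ge0 .$$

*(d) If $f\prec_\ell\varphi$, then $Q_\ell f\prec_{\ell-1}\omega_\ell\varphi$ for every invariant kernel $R_\ell$.*

**Proof.** Throughout, $u$ is determined from $A$ as in (a).

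(a) Suppose $Y\prec_\ell\varphi$. The case $u=1$ is trivial. Otherwise take $t=\varphi(u)$, or $t=0$ if $u=0$. Then

$$\mathrm E(Y1_A)\le t\Pr(A)+\mathrm E(Y-t)_+\le tP_\ell((u,1))+P_\ell[(\varphi-t)_+]=\int_u^1\varphi\,dP_\ell .$$

For the converse take $A=\{Y>t\}$, which gives $\mathrm E(Y-t)_+\le\int_u^1(\varphi-t)\,dP_\ell\le P_\ell[(\varphi-t)_+]$.

(b) Fix $A$, and let $B$ be the nondecreasing function on $(0,1)$ whose law under $P_\ell$ is that of $Y'1_A$. It vanishes on $(0,u)$, and as a random variable under $P_\ell$ it satisfies $B\prec_\ell\varphi'$. Apply (a) to $Y$ on the events $\{Y'1_A>t\}$ and integrate over $t>0$ to obtain

$$\mathrm E(YY'1_A)\le\int_u^1\varphi B\,dP_\ell .$$

The sets $\{\varphi1_{(u,1)}>t\}$ are intervals ending at 1. Apply (a) to $B$ on these sets and integrate over $t>0$. This bounds the right side by $\int_u^1\varphi\varphi'\,dP_\ell$, and (a) completes the argument.

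(c) Let $A=\{Y>t/X\}$. The function $1/\omega_\ell$ is integrable and nonincreasing and has the law of $1/X$, so $\mathrm E(1_A/X)\ge\int_u^1\omega_\ell^{-1}dP_\ell$. Together with (a) this gives

$$\mathrm E(Y-t/X)_+\le\int_u^1(\varphi-t/\omega_\ell)\,dP_\ell=\int_u^1(\omega_\ell\varphi-t)\,dP_{\ell-1}\le P_{\ell-1}[(\omega_\ell\varphi-t)_+].$$

(d) Jensen's inequality and invariance give $R_\ell f\prec_\ell\varphi$. Since

$$\Pi_{\ell-1}[(w_\ell R_\ell f-t)_+]=\Pi_\ell[(R_\ell f-t/w_\ell)_+],$$

the result follows from (c). ■

To attain the bounds we use a theorem of Ryff (1970): a real random variable on an atomless probability space equals its quantile function evaluated at some uniform variable on that space. Composing this uniform variable with $F_\ell^{-1}$ gives a map $\sigma_\ell:\Theta\to(0,1)$ that carries $\Pi_\ell$ to $P_\ell$ and satisfies

$$w_\ell=\omega_\ell\circ\sigma_\ell\qquad(\ell=1,\ldots,L). \tag{9}$$

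By (1) and (9), $\sigma_\ell$ also carries $\Pi_{\ell-1}$ to $P_{\ell-1}$. Choose $\sigma_{L+1}$ to carry $\Pi$ to $P_L$ with $|g-\overline g|=g^\uparrow\circ\sigma_{L+1}$, or take $\sigma_{L+1}=\sigma_L$ when no function $g$ is involved. Then for $1\le\ell\le L$ both $\sigma_\ell$ and $\sigma_{\ell+1}$ carry $\Pi_\ell$ to $P_\ell$.

### 7.2 The marginal likelihood

**Proof of Proposition 1.** (a) Let $b_1,\ldots,b_n$ be nonnegative functions. For a partition $\mathcal P$ of $\{1,\ldots,n\}$ and a block $B\in\mathcal P$, put

$$c_{\mathcal P}=N^{-n}N(N-1)\cdots(N-|\mathcal P|+1)\ge0,\qquad b_B=\prod_{j\in B}b_j .$$

Expand $\prod_j\eta_\ell(b_j)$ and group the terms according to which particle indices coincide. Its conditional expectation given the earlier cycles is then $\sum_{\mathcal P}c_{\mathcal P}\prod_{B\in\mathcal P}\nu_\ell(b_B)$. Multiplying by $Z_\ell^n$ and using (8) gives, for $\ell\ge1$,

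$$\mathrm E\prod_{j=1}^n\gamma_\ell(b_j)=\sum_{\mathcal P}c_{\mathcal P}\,\mathrm E\Big[\gamma_{\ell-1}(Q_\ell1)^{\,n-|\mathcal P|}\prod_{B\in\mathcal P}\gamma_{\ell-1}(Q_\ell b_B)\Big]. \tag{10}$$

For $\ell=0$ the left side equals $\sum_{\mathcal P}c_{\mathcal P}\prod_B\Pi_0(b_B)$. The same identities hold for the measures $\gamma_\ell^\uparrow$ of the sorted model, where $Q_\ell$ is multiplication by $\omega_\ell$.

We claim that if $b_j\prec_\ell\varphi_j$ for all $j$, then

$$\mathrm E\prod_j\gamma_\ell(b_j)\le\mathrm E\prod_j\gamma_\ell^\uparrow(\varphi_j).$$

Lemma 1(b) gives $b_B\prec_\ell\varphi_B$. For $\ell=0$ this implies $\Pi_0(b_B)\le P_0(\varphi_B)$ and proves the claim. For $\ell\ge1$, Lemma 1(d) gives $Q_\ell b_B\prec_{\ell-1}\omega_\ell\varphi_B$ and $Q_\ell1\prec_{\ell-1}\omega_\ell$. The claim at $\ell-1$ therefore applies to each term of (10), which completes the induction. Now take $\ell=L$ and $b_j=\varphi_j=1$.

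(b) With one particle, $\theta^{(0)},\theta^{(1)},\ldots$ is a Markov chain with kernels $R_\ell$. Put $Y_\ell=\prod_{k>\ell}w_k(\theta^{(k-1)})$. We show by backward induction that $Y_\ell\prec_\ell\Omega_\ell$ when the chain is started from $\theta^{(\ell)}\sim\Pi_\ell$. This is trivial for $\ell=L$. Changing the initial law,

$$\mathrm E_{\theta^{(\ell-1)}\sim\Pi_{\ell-1}}(Y_{\ell-1}-t)_+=\mathrm E_{\theta^{(\ell-1)}\sim\Pi_{\ell}}\big(Y_\ell-t/w_\ell(\theta^{(\ell-1)})\big)_+ .$$

On the right $\theta^{(\ell)}\sim\Pi_\ell$ by invariance, so Lemma 1(c) supplies the induction step.

Thus $\mathrm E(\widehat Z-t)_+\le\mathrm E(Z^\uparrow-t)_+$ for all $t\ge0$. Both means equal 1, so the same inequality holds for the functions $(t-x)_+$. Every convex $\psi$ is an affine function plus a positive mixture of functions of these two types.

(c) Let $R_\ell(\theta,\cdot)$ be the conditional distribution of $\Pi_\ell$ given $\sigma_{\ell+1}=u$, evaluated at $u=\sigma_\ell(\theta)$. It is invariant because $\sigma_\ell$ and $\sigma_{\ell+1}$ have the same law under $\Pi_\ell$. Consider the labels $\sigma_{\ell+1}(\theta_i^{(\ell)})$. They start as independent draws from $P_0$, are selected with weights $\omega_\ell$ by (9), and are unchanged by mutation. They are therefore the particles of the sorted model, and $\widehat Z$ has the law of $Z^\uparrow$.

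It remains to compute the variance. Put $\alpha=1-1/N$. For any path without mutation, (10) with $n=2$ reads

$$\mathrm E[\gamma_\ell(a)\gamma_\ell(b)]=\alpha\,\mathrm E[\gamma_{\ell-1}(w_\ell a)\gamma_{\ell-1}(w_\ell b)]+N^{-1}\mathrm E[\gamma_{\ell-1}(w_\ell)\gamma_{\ell-1}(w_\ell ab)].$$

Both pairs of functions on the right have product $w_\ell^2ab$. Induction on $\ell$ therefore gives

$$\mathrm E[\gamma_\ell(a)\gamma_\ell(b)]=\alpha^{\ell+1}\Pi_\ell(a)\Pi_\ell(b)+\frac1N\sum_{j=0}^{\ell}\alpha^j\,\Pi_j\big[(d\Pi_\ell/d\Pi_j)^2ab\big].$$

The coefficients sum to 1. Taking $\ell=L$ and $a=b=1$,

$$\mathrm{var}_I(\widehat Z)=\frac1N\sum_{\ell=0}^{L-1}\alpha^\ell\big[\Pi_\ell(W_\ell^2)-1\big]. \tag{11}$$

Applied to the sorted model, where $P_\ell(\Omega_\ell^2)=\int_0^1\Omega_\ell\,du$, this yields (2). ■

**Proof of Proposition 2.** (a) Write $w_\ell=a_\ell(h)$ with $a_\ell$ nondecreasing, and let $h^\uparrow$ be the quantile function of $h$ under $\Pi$. Suppose that $h^\uparrow$ has under $P_\ell$ the law of $h$ under $\Pi_\ell$, as it does for $\ell=L$. Then $a_\ell(h^\uparrow)$ and $\omega_\ell$ are nondecreasing functions with the same law, so they agree almost everywhere. By (1) the supposition then holds for $\ell-1$.

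Without mutation, the values of $h$ at the original particles and the values of $h^\uparrow$ at the sorted particles thus have the same initial law and the same selection weights. This proves equality in law. The remaining statements follow from Proposition 1(a) and (11).

(b) Use the scheme of Proposition 1(c), and suppose that for some $N$ its variance equals $\mathrm{var}_I(\widehat Z)<\infty$. We show that the path is monotone. Lemma 1(d) with identity kernels, followed by Lemma 1(b), gives $W_\ell^2\prec_\ell\Omega_\ell^2$. Each term of (11) is therefore at most the corresponding term of (2), and equality of the sums forces $\Pi_0(W_0^2)=P_0(\Omega_0^2)<\infty$.

Suppose inductively that $\Pi_{\ell-1}(W_{\ell-1}^2)=P_{\ell-1}(\Omega_{\ell-1}^2)<\infty$, or equivalently that $\Pi_\ell(w_\ell W_\ell^2)=P_\ell(\omega_\ell\Omega_\ell^2)<\infty$. Then $P_\ell(\Omega_\ell^2)<\infty$, because $\Omega_\ell$ is bounded on $(0,1/2]$ and $\omega_\ell$ is bounded away from zero on $[1/2,1)$. The function

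$$D(t)=\int_{\{\omega_\ell>t\}}\Omega_\ell^2\,dP_\ell-\int_{\{w_\ell>t\}}W_\ell^2\,d\Pi_\ell\qquad(t\ge0)$$

is right-continuous, is nonnegative by Lemma 1(a), and has integral zero. Hence it vanishes identically. In particular $D(0)=0$, which is the next induction hypothesis.

Since $w_\ell$ has a continuous distribution, $\omega_\ell$ is strictly increasing. For $u\in(0,1)$ and $\tau=\Omega_\ell(u)^2$, the equation $D(\omega_\ell(u))=0$ therefore gives

$$\int_{\{\sigma_\ell>u\}}(W_\ell^2-\tau)\,d\Pi_\ell=P_\ell[(\Omega_\ell^2-\tau)_+]\ge\Pi_\ell[(W_\ell^2-\tau)_+].$$

So, almost everywhere, $W_\ell\ge\Omega_\ell(u)$ on $\{\sigma_\ell>u\}$ and $W_\ell\le\Omega_\ell(u)$ on its complement. Let $u$ range over the rationals. As $\Omega_\ell$ has only countably many discontinuities, $W_\ell=\Omega_\ell\circ\sigma_\ell$ almost everywhere, for $\ell=1,\ldots,L$.

For $1\le\ell<L$ it follows that

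$$\Omega_\ell\circ\sigma_\ell=W_\ell=w_{\ell+1}W_{\ell+1}=\Omega_\ell\circ\sigma_{\ell+1}.$$

Here $\Omega_\ell$ is strictly increasing, so $\sigma_1=\cdots=\sigma_L$. By (9) the path is monotone. ■

### 7.3 Posterior moments

The next lemma adapts the usual cycle-by-cycle argument (Chopin 2004; Douc and Moulines 2008) to designs that change with $N$. Let $L$, $\Pi$ and $g$ be fixed, and let the other distributions and the kernels depend on $N$. A sequence of functions indexed by $N$ is *uniformly integrable at $\ell$* if its laws under $\Pi_\ell$ are uniformly integrable.

**Lemma 2** *Suppose each $w_\ell$ is uniformly integrable at $\ell-1$.*

*(a) If $b$ is uniformly integrable at $\ell$, then $\nu_\ell(b)-\Pi_\ell(b)$ and $\eta_\ell(b)-\Pi_\ell(b)$ tend to zero in probability. In particular $Z_\ell\to1$ in probability.*

*(b) If each $f_\ell^2$ is uniformly integrable at $\ell$, then $N^{1/2}(\overline g_N-\overline g)/V(R)^{1/2}\xrightarrow{d}N(0,1)$.*

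*(c) Suppose the design does not depend on $N$. If the particles $\theta_i^{(j)}$ are independent draws from $\Pi_j$, $\Pi_j(f_j^2)=\infty$, and $\Pi_\ell(f_\ell^2)<\infty$ for $\ell>j$, then $N^{1/2}|\overline g_N-\overline g|\to\infty$ in probability.*

**Proof.** (a) Proceed by induction on $\ell$. The assertion about $\nu_0$ is trivial. For $\ell\ge1$, $R_\ell b$ is uniformly integrable at $\ell$ by Jensen's inequality. Moreover

$$\int_A|Q_\ell b|\,d\Pi_{\ell-1}=\int_A|R_\ell b|\,d\Pi_\ell,\qquad \Pi_\ell(A)=\int_Aw_\ell\,d\Pi_{\ell-1}.$$

The first quantity is thus bounded, and it is uniformly small when $\Pi_{\ell-1}(A)$ is small. Hence $Q_\ell b$ is uniformly integrable at $\ell-1$. The induction hypothesis and (8) give the assertion about $\nu_\ell$.

For $\eta_\ell$, truncation at $M$ bounds the conditional mean of $|\eta_\ell(b)-\nu_\ell(b)|$ by

$$MN^{-1/2}+2\nu_\ell\big(|b|1_{\{|b|>M\}}\big).$$

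By the assertion just proved, the last term is $2\Pi_\ell(|b|1_{\{|b|>M\}})+o_p(1)$. Let $N\to\infty$ and then $M\to\infty$.

(b) By (8), $\Pi_\ell(f_\ell)=0$ for all $\ell$. Put $\xi_\ell=N^{1/2}[\eta_\ell(f_\ell)-\nu_\ell(f_\ell)]$. Since $Z_\ell\nu_\ell(f_\ell)=\gamma_{\ell-1}(f_{\ell-1})$, telescoping gives, for every $j$,

$$Z_LN^{1/2}(\overline g_N-\overline g)=Z_jN^{1/2}\eta_j(f_j)+\sum_{\ell>j}Z_\ell\xi_\ell . \tag{12}$$

For $j=0$ the first term on the right is $\xi_0$. It suffices to consider subsequences along which each $\Pi_\ell(f_\ell^2)$ has a finite limit $v_\ell$, where $v_L>0$. By (a), in probability,

$$\nu_\ell(f_\ell)\to0,\qquad\nu_\ell(f_\ell^2)\to v_\ell,\qquad \nu_\ell\big(f_\ell^21_{\{|f_\ell|>N^{1/4}\}}\big)\to0 .$$

By Lindeberg's theorem, the conditional characteristic function of $\xi_\ell$ given the earlier cycles tends in probability to $\exp(-v_\ell t^2/2)$. Conditioning successively shows that $\xi_0,\ldots,\xi_L$ converge jointly to independent normal variables with variances $v_\ell$. Now use (12) and $Z_\ell\to1$.

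(c) For $\ell>j$ the conditional variance of $\xi_\ell$ is bounded in probability by (a), so the sum in (12) is bounded in probability.

Let $\kappa$ be the characteristic function of $f_j$ under $\Pi_j$. Fatou's lemma, applied to the difference of two independent copies of $f_j$, gives $(1-|\kappa(t)|^2)/t^2\to\infty$ as $t\to0$. The characteristic function $\kappa(tN^{-1/2})^N$ of $S_N=N^{1/2}\eta_j(f_j)$ therefore tends to zero for every $t\ne0$. Integrating it against the standard normal density gives $\mathrm E\exp(-S_N^2/2)\to0$. Thus $|S_N|\to\infty$ in probability, and (12) completes the proof. ■

**Proof of Proposition 3.** (a) We have $|f_L|\prec_Lg^\uparrow$ and $|f_{\ell-1}|\le Q_\ell|f_\ell|$. Lemma 1(d) and (b) give, for every scheme,

$$f_\ell^2\prec_\ell(\Omega_\ell g^\uparrow)^2 . \tag{13}$$

Hence $\Pi_\ell(f_\ell^2)\le\int_0^1\Omega_\ell(g^\uparrow)^2du$.

For the reverse inequality fix $c>1$. Partition $(0,1)$ into countably many intervals $E$ on which each of $\omega_1,\ldots,\omega_L,g^\uparrow$ either vanishes or varies by a factor of at most $c$. The sets $\sigma_\ell^{-1}E$ and $\sigma_{\ell+1}^{-1}E$ have equal $\Pi_\ell$-measure. Any two atomless standard Borel probability spaces are isomorphic (Kechris 1995, Theorem 17.41). There is therefore a $\Pi_\ell$-preserving Borel bijection $T_\ell$ of $\Theta$ that, up to null sets, maps $\sigma_\ell^{-1}E$ onto $\sigma_{\ell+1}^{-1}E$ for every $E$.

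Take $R_\ell f=f\circ T_\ell$. By backward induction, on $\sigma_{\ell+1}^{-1}E$,

$$|f_\ell|\ \ge\ \inf_Eg^\uparrow\prod_{k>\ell}\inf_E\omega_k\ \ge\ c^{-(L+1)}(\Omega_\ell g^\uparrow)\circ\sigma_{\ell+1}. \tag{14}$$

Square, integrate under $\Pi_\ell$, and let $c\downarrow1$ to obtain the formula for the supremum.

Each function $\Omega_\ell(g^\uparrow)^2$ is bounded on $(0,1/2]$, and on $[1/2,1)$ we have $\Omega_\ell\le\Omega_0/\prod_{k\le\ell}\omega_k(1/2)$. The sum is thus finite exactly when its first term is finite.

(b) By (13),

$$\Pi_\ell[(f_\ell^2-t)_+]\le P_\ell\big[\big((\Omega_\ell g^\uparrow)^2-t\big)_+\big].$$

The right side does not depend on $R$, and under Condition 2 it tends to zero as $t\to\infty$. So $f_\ell^2$ is uniformly integrable at $\ell$ along every sequence of schemes, and Lemma 2(b) applies to every such sequence. Convergence to the continuous limit $\Phi$ is uniform in $x$, and (5) follows.

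(c) By (14), the scheme $(T_\ell)$ has $\Pi_0(f_0^2)=\infty$. We first make the kernels reversible. A Borel graph of degree at most two has a Borel coloring with three colors (Kechris et al. 1999, Proposition 4.6). The points moved by $T_\ell$ can therefore be divided into Borel sets $A_1,A_2,A_3$ with $A_i\cap T_\ell A_i=\emptyset$. Let $S_{\ell i}$ equal $T_\ell$ on $A_i$, $T_\ell^{-1}$ on $T_\ell A_i$, and the identity elsewhere. It is a measure-preserving involution and so defines a reversible kernel. For every $f$,

$$|f\circ T_\ell|\le\sum_{i=1}^3|f\circ S_{\ell i}| .$$

Thus $|f_0|$ for the scheme $(T_\ell)$ is at most the sum of the functions $|f_0|$ for $3^L$ schemes of involutions. At least one of these schemes, $(S_\ell)$, has $\Pi_0(f_0^2)=\infty$.

Set $R_\ell f=(1-\varepsilon)\Pi_\ell(f)+\varepsilon f\circ S_\ell$. Because $\Pi_\ell(f_\ell)=0$, this only multiplies $f_\ell$ by $\varepsilon^{L-\ell}$. Let $j$ be the largest index with $\Pi_j(f_j^2)=\infty$. If $j\ge1$, replace $R_j$ by independent sampling from $\Pi_j$, which leaves $f_j,\ldots,f_L$ unchanged. The resulting kernels have the required properties, and Lemma 2(c) applies. ■

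**Proof of Proposition 4.** (a) Put $z(r)=\Pi_0(w^r)$ and $z_0=\Pi_0[\min(w,1)]>0$, so that $z_0\le z(r)\le1$ on $[0,1]$. The proof of Proposition 2(a), with $h=w$, gives $\Omega_\ell=z(r_\ell)(w^\uparrow)^{1-r_\ell}$. In particular $\Omega_0=w^\uparrow$, which proves the equivalence.

Also $\Omega_\ell\le1+w^\uparrow$, so (13) yields

$$\Pi_\ell[(f_\ell^2-t)_+]\le\int_0^1(1+w^\uparrow)(g^\uparrow)^2\,1_{\{(1+w^\uparrow)g^\uparrow>t^{1/2}\}}\,du .$$

Both $w_\ell$ and $d\Pi_\ell/d\Pi_0$ are at most $(1+w)/z_0$, so

$$\Pi_{\ell-1}\big(w_\ell1_{\{w_\ell>t\}}\big)\le z_0^{-1}\,\Pi_0\big[(1+w)1_{\{1+w>z_0t\}}\big].$$

Neither bound depends on the design. Condition (7) makes $(1+w^\uparrow)(g^\uparrow)^2$ integrable, by Proposition 3(a) with $L=1$, so both bounds tend to zero as $t\to\infty$. Lemma 2(b) therefore applies to every sequence of designs with a given number of cycles. Taking the maximum over finitely many such numbers proves the uniformity.

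(b) Along any deterministic sequence of designs with at most $L$ cycles, the $J$ errors multiplied by the common factor $[N/V(R)]^{1/2}$ converge to independent standard normal variables. The factor cancels in the $t$ statistic. Its distribution function therefore converges to the stated limit uniformly over these designs. Condition on the first pass, let $N\to\infty$, and then let $L\to\infty$. ■

**Proof of Proposition 5.** The density of $\Pi_1$ is proportional to $\theta^4(1-\theta)^4$, and $w_1\propto\theta^{-4}$. Put $b(\theta)=(1-\theta)^{-2}$, which is $g$ in case (a) and is proportional to $w_2$ in case (b). The quantities $\Pi_1(w_1)$, $\Pi_1(b^2)$ and $\Pi_1(w_1b^2)$ are integrals of polynomials over $(0,1)$. This verifies Condition 1 in both cases. Then $V(I)<\infty$, and Lemma 2(b) gives asymptotic normality without mutation.

In one Metropolis step the proposal falls outside $(0,1)$ with probability at least some $c_1>0$, in which case the particle stays in place. The proposal density is at least some $c_2>0$ on $(0,1)^2$. If $\theta<1/4$, every proposal in $(1-2\theta,1-\theta)$ has higher $\Pi_1$-density than $\theta$ and is accepted. Hence, if $R_1$ consists of $k$ steps,

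$$R_1b(\theta)\ge c_1^{k-1}c_2\int_\theta^{2\theta}s^{-2}ds=\frac{c_1^{k-1}c_2}{2\theta}\qquad(\theta<1/4). \tag{15}$$

In case (a), $f_1=b-\overline g$. In case (b), $R_2$ leaves a particle in place with probability at least some $c_3>0$. Choose $a$ so small that $\overline g\le c_3/2$. Then $R_2(g-\overline g)\ge c_3/2$ on $(1-a,1)$, and $f_1$ is bounded outside that interval.

In both cases, therefore, $f_1\ge c_4b-c_5$ for positive constants $c_4$ and $c_5$, and $\Pi_\ell(f_\ell^2)<\infty$ for $\ell\ge1$. By (15), $R_1f_1(\theta)$ is at least a positive multiple of $1/\theta$ near zero. The density of $w_1\,d\Pi_1$ is bounded away from zero there, so

$$\Pi_0(f_0^2)=\Pi_1\big[w_1(R_1f_1)^2\big]=\infty .$$

Lemma 2(c) with $j=0$ completes the proof. ■
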